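# A persistent Rolle theorem: what the barcode of a derivative says about the modes of a regression curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence barcode of the derivative of a regression function has been proposed as a summary of the shape of the function. We ask how prominent the modes of the function can be once this barcode is known. For the first derivative the answer is exact: the compatible bar lengths fill a simplex, cut out by one linear inequality. For the $r$-th derivative on an interval of length $L$, we prove
$$\sum_{j\ge1}\ell_{j+\lfloor r/2\rfloor}^{1/r}\big(u_j^{-1/r}+v_j^{-1/r}\big)\le \frac L2\Big(\frac{2E_r}{r!}\Big)^{1/r}.$$
Here $\ell_1\ge\ell_2\ge\cdots$ are the finite bar lengths of the function, $[-v_j,u_j]$ are the bars of the derivative that straddle zero, ordered so that the bracket increases, and $E_r$ counts alternating permutations. The constant and the index shift are optimal for every $r$. In the periodic version, the first term alone is the classical Bohr–Favard inequality. We use these results to transfer confidence statements between a curve and its derivatives.

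**Keywords:** Persistent homology, Non-parametric regression, Modality, Rolle's theorem, Favard constants, Brunn–Minkowski inequality.

## 1 Introduction

Questions about the shape of a regression function $m$ are often posed through its derivatives. Peaks and valleys are sign changes of $m'$, and the SiZer map of Chaudhuri and Marron [6] is built on this fact. Persistent homology adds a measure of size. It attaches to every mode a bar whose length is the prominence of that mode (see, e.g., [2]).

Kumar and Dhar [14] proposed computing the barcode of $m'$ in place of that of $m$. They showed that it exposes features which the barcode of $m$ misses, and they suggested passing to higher derivatives. This raises a question in the opposite direction.

> *If the barcode of a derivative of $m$ is known, how long can the bars of $m$ be?*

One might expect little to be said. The barcode of $m'$ is unchanged when the horizontal axis is reparametrized, whereas the heights of the modes of $m$ are integrals of $m'$ and do change. In the closest earlier work, Blake and Khasawneh [4, Section 6.3] show that any two functions are linked by a chain of differentiations, integrations and diagram-preserving changes, so that these operations have no non-trivial common invariant. This leaves room for inequalities between the two barcodes.

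The known inequalities use a *norm* of a derivative. Total persistence is tied to total variation [3] and is controlled by a Lipschitz constant [8]. Buhovsky et al. [5] bound the number of long bars by Sobolev norms. In dimension one they obtain at most $C(\|m\|_{W^{r,p}}/\eta)^{1/r}+C$ bars longer than $\eta$, with an unspecified leading constant. The exponent $1/r$ also appears in the work of Laczkovich and Preiss [15] on functions that can be reparametrized to be of class $C^r$.

Sharp constants are known in approximation theory. The Bohr–Favard inequality bounds the range of a periodic function by that of its $r$-th derivative [13, 16], and there are sharp inequalities involving the number of sign changes [12]. Pinkus [17] characterized the function of least $\|m^{(r)}\|_\infty$ that takes prescribed values in a prescribed order. In these results, too, the top derivative enters through a single number.

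### 1.1 Contribution

We compare the two barcodes bar by bar. Theorem 3.1 is the inequality in the abstract. Theorem 3.2 answers the question completely for $r=1$, the case studied in [14]. Theorem 3.3 shows that Theorem 3.1 is sharp for every $r$. As special cases, we obtain the best constant in a bound on total $1/r$-persistence by $\|m^{(r)}\|_\infty$, and an extension of the Bohr–Favard inequality from the longest bar to all bars with no loss in the constant.

### 1.2 Challenges

A barcode does not record where its bars occur, and the endpoints of a bar need not be neighbouring extrema. The mean value theorem therefore cannot be applied to one bar at a time. We handle this by cancelling the bars of $m$ in order of length while keeping track of alternating values of the derivative.

For $r\ge2$, iterating the first-order inequality loses the constant, and comparison with a single Euler spline ignores the different heights of the oscillations of $m^{(r)}$. We instead bound each half of a monotone stretch of $m$ by the volume of an $r$-dimensional polytope. The Brunn–Minkowski inequality then sums the $r$-th roots of these volumes.

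### 1.3 Outline

Section 2 fixes terminology, and Section 3 states the main results. Section 4 gives their statistical consequences, and Section 5 works through examples. Section 6 concludes. All proofs are in the appendix, Section 7.

## 2 Preliminaries

### 2.1 Barcodes on an interval

**Definition 2.1 (Tame function).** A continuous function on a compact interval is *tame* if the interval splits into finitely many subintervals on each of which the function is monotone, not necessarily strictly.

If $g'$ is tame, then so is $g$.

**Definition 2.2 (Barcode).** For tame $g$, let $\mathcal B(g)$ be the degree-zero barcode of the super-level sets $\{g\ge t\}$. A component born at level $b$ that merges into an older one at level $d<b$ gives the *finite bar* $[d,b]$. As in [14], the component that never dies gives the *essential bar* $[\min g,\max g]$. We write
$$\ell_0(g)\ge\ell_1(g)\ge\ell_2(g)\ge\cdots$$
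for the lengths of the bars, continued by zeros.

Thus $\ell_0$ is the range of $g$, and $\ell_1,\ell_2,\dots$ are the prominences of the modes other than the highest one. Local maxima at the endpoints count as modes. For $\min g\le d<b$, the definition gives
$$\#\{\text{bars containing }[d,b]\}=\#\{\text{components of }\{g>d\}\text{ that meet }\{g\ge b\}\}.\tag{2.1}$$

**Definition 2.3 (Crossing bars and weights).** Fix an integer $r\ge1$. A bar, finite or essential, is *crossing* if it has the form $[-v,u]$ with $u,v>0$. Its *weight* is then $u^{-1/r}+v^{-1/r}$. Other bars have weight $+\infty$. We write $w_1(g)\le w_2(g)\le\cdots$ for the weights of the bars of $g$, continued by $+\infty$.

**Definition 2.4 (Bottleneck distance).** Two finite barcodes satisfy $\delta_B\le\zeta$ if there is a partial matching of their bars in which matched endpoints differ by at most $\zeta$ and unmatched bars have length at most $2\zeta$.

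### 2.2 Two known theorems

**Theorem 2.1 (Bauer and Lesnick [1, Theorem 4.2]).** *Let $U$ be a submodule or a quotient of a pointwise finite-dimensional persistence module $V$. Then there is an injection from the barcode of $U$ into the barcode of $V$ that sends each interval to an interval containing it.*

**Theorem 2.2 (Brunn–Minkowski; see [11]).** *For non-empty compact convex sets $P,Q\subset\mathbb R^r$,*
$$\operatorname{vol}(P+Q)^{1/r}\ge\operatorname{vol}(P)^{1/r}+\operatorname{vol}(Q)^{1/r}.$$

## 3 Problem formulation and main results

Consider the regression model $Y_i=m(X_i)+\varepsilon_i$ with design points in $[0,L]$. We first treat the question at the population level, under the following assumption.

**Assumption A.** The function $m$ belongs to $C^r[0,L]$, and $m^{(r)}$ is tame.

Let $E_r$ be the number of permutations $\pi$ of $\{1,\dots,r\}$ with $\pi_1>\pi_2<\pi_3>\cdots$, so that $E_1,E_2,\ldots=1,1,2,5,16,\dots$. Put
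$$s=\lfloor r/2\rfloor,\qquad c_r=\frac12\Big(\frac{2E_r}{r!}\Big)^{1/r}.$$
Then $c_1=1$ and $c_2=1/2$. The number $(\pi/2)^rE_r/r!$ is the $r$-th Favard constant, and $c_r\to1/\pi$ (see [13, 19]). We use the conventions $0\cdot\infty=0$ and $0/0=0$.

**Theorem 3.1 (Persistent Rolle theorem).** *Under Assumption A,*
$$\sum_{j\ge1}\ell_{j+s}(m)^{1/r}\;w_j\big(m^{(r)}\big)\le c_rL.\tag{3.1}$$

Finiteness of the left side is a form of Rolle's theorem: the number of finite bars of $m$ exceeds the number of crossing bars of $m^{(r)}$ by at most $s$. The inequality adds that each mode uses up part of the interval, at a price set by a bar of the derivative.

For $r=1$ the essential bar of $m$ can be included, and there is no other constraint.

**Theorem 3.2 (Exact answer for the first derivative).** *Let $r=1$. Let $\mathcal B$ be a finite multiset of compact intervals of positive length, one of which contains all the others. Suppose that $\mathcal B$ has $n\ge1$ crossing bars, with weights $w_1\le\dots\le w_n$, and let $S$ be the largest absolute value of an endpoint in $\mathcal B$.*

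*(i) If $m$ satisfies Assumption A and $\mathcal B(m')=\mathcal B$, then the lengths $\ell_j=\ell_j(m)$ vanish for $j>n$, and*
$$\frac{\ell_0-\ell_1}{S}+\sum_{j=1}^n\ell_jw_j<L.\tag{3.2}$$

*(ii) If $\ell_0\ge\ell_1\ge\dots\ge\ell_n>0$ satisfy (3.2), then there is an $m\in C^\infty[0,L]$ with $\mathcal B(m')=\mathcal B$ whose bar lengths are exactly $\ell_0,\dots,\ell_n$.*

In particular, for $1\le k\le n$,
$$\sup\{\ell_k(m):\mathcal B(m')=\mathcal B\}=\frac{L}{w_1+\dots+w_k}.\tag{3.3}$$

For general $r$ there is a converse in the limit of many bars.

**Theorem 3.3 (Sharpness in every order).** *Let $\lambda_j,u_j,v_j>0$, $1\le j\le n$, satisfy*
$$\sum_{j=1}^n2\lambda_j^{1/r}\min(u_j,v_j)^{-1/r}<c_rL.\tag{3.4}$$
*For all large $N$ there is an $m_N$ satisfying Assumption A on $[0,NL]$ with the following properties, up to adding or removing a number of bars bounded independently of $N$:*

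- *$\mathcal B(m_N^{(r)})$ consists of $N$ copies of each $[-v_j,u_j]$;*
- *$\mathcal B(m_N)$ consists of $N$ bars of each length $\lambda_j$.*

*For every $r$, the constant $c_r$ in (3.1) cannot be lowered. For $r\ge2$, the shift $s$ cannot be lowered, whatever the constant.*

The coefficient $2\min(u_j,v_j)^{-1/r}$ in (3.4) equals the weight of the bar when $u_j=v_j$, and it is always less than twice that weight.

**Corollary 3.1.** *(i) Under Assumption A,*
$$\sum_{j\ge0}\Big(\frac{\ell_{j+s+1}(m)}{\ell_j(m^{(r)})}\Big)^{1/r}\le\frac L4\Big(\frac{E_r}{r!}\Big)^{1/r}.\tag{3.5}$$

*(ii) Let $m\in C^r(\mathbb R)$ have period $L$, with $m^{(r)}$ tame on a period. For periodic $g$, let $\ell_j^\circ(g)$ be the bar lengths of $g$ on a period that starts at a global minimum. Then*
$$\sum_{j\ge0}\Big(\frac{\ell_j^\circ(m)}{\ell_j^\circ(m^{(r)})}\Big)^{1/r}\le\frac L4\Big(\frac{E_r}{r!}\Big)^{1/r}.\tag{3.6}$$

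**Remark 3.1.** Keeping only the term $j=0$ in (3.6) gives the Bohr–Favard inequality for oscillations, with its best constant.

**Remark 3.2.** Every weight is at least $2\|m^{(r)}\|_\infty^{-1/r}$, so (3.1) gives
$$\sum_{j>s}\ell_j(m)^{1/r}\le\tfrac12c_rL\,\|m^{(r)}\|_\infty^{1/r}.$$
In dimension one and for $p=\infty$, this strengthens the count of long bars in [5] to a bound on a sum over all bars after the first $s$. The functions built in the proof of Theorem 3.3, with $n=1$ and $u_1=v_1$, show that its constant is optimal.

## 4 Statistical significance of modes

### 4.1 From the derivative to the curve

Suppose that a finite estimated barcode $\hat{\mathcal B}$ and a radius $\zeta>0$ satisfy
$$\mathbb P\big(\delta_B(\hat{\mathcal B},\mathcal B(m^{(r)}))\le\zeta\big)\ge1-\alpha.\tag{4.1}$$
By the stability theorem [7], any valid uniform confidence band around a tame estimate of $m^{(r)}$ provides such a pair. Widen every bar of $\hat{\mathcal B}$ by $\zeta$ at both ends, and add infinitely many copies of $[-\zeta,\zeta]$. Let $\hat w_j$ be the $j$-th smallest weight in the resulting collection.

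**Corollary 4.1.** *Under Assumption A and (4.1), with probability at least $1-\alpha$,*
$$\sum_{j\ge1}\ell_{j+s}(m)^{1/r}\hat w_j\le c_rL,\qquad\text{and hence}\qquad \ell_{k+s}(m)\le\Big(\frac{c_rL}{\hat w_1+\dots+\hat w_k}\Big)^r\quad\text{for all }k\ge1.$$

These upper bounds also cover the modes that the estimate has failed to detect.

### 4.2 From the curve to all of its derivatives

Let the design $X_1<\dots<X_M$ be fixed, and let the errors be independent with $\mathbb Ee^{t\varepsilon_i}\le e^{\nu^2t^2/2}$ for all real $t$. We use multiscale block averages, as in Davies and Kovac [10]. For a block $A$ of consecutive indices, let $\bar Y_A$ be the mean response and put
$$\kappa_A=\nu\sqrt{2\log(M(M+1)/\alpha)/|A|}.$$
For $k\ge1$, let $\underline\ell_k$ be the maximum, over disjoint blocks $A_0<\dots<A_{2k}$, of
$$\min_{1\le q\le2k}\big\{(-1)^q(\bar Y_{A_q}-\bar Y_{A_{q-1}})-\kappa_{A_q}-\kappa_{A_{q-1}}\big\}.$$
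Set $\underline\ell_k=0$ if this maximum is negative or no such blocks exist.

**Corollary 4.2.** *With probability at least $1-\alpha$, simultaneously for all $k\ge0$ and all $r$ for which Assumption A holds,*
$$\ell_k\big(m^{(r)}\big)\ge\frac{r!}{E_r}\Big(\frac4L\sum_{j>k+\lfloor r/2\rfloor}\underline\ell_j^{\,1/r}\Big)^r.$$

This certifies bars of every derivative in finite samples, without choosing a bandwidth or estimating a derivative.

## 5 Illustrative examples

### 5.1 Monotonicity

The function $m$ is monotone exactly when $m'$ has no crossing bar. If there is a single crossing bar $[-v,u]$, then $m$ has at most one valley, and its possible depths $\ell_1(m)$ fill the interval $(0,Luv/(u+v))$.

For the motorcycle data on $[15,25]$, the derivative barcode reported in [14] is $\{[-10,12.8],[-9.8,-8]\}$. Taken at face value, it allows one valley, of any depth below $1280/22.8\approx56.1$. The second bar has no effect on this range.

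### 5.2 Convexity

In [14], a second bar of $m'$ is used as evidence against convexity. Inequality (3.5) with $r=1$ gives
$$\ell_1(m')\ge\frac4L\sum_{j\ge2}\ell_j(m).$$
The length of that bar is therefore bounded below by a total prominence. Many small ripples in $m$ force a long second bar in $m'$, even if each ripple is negligible.

### 5.3 Modality

Let $L=1$, and consider two barcodes for $m'$:
$$\{[-4,4],[-3,3],[-1,1]\}\qquad\text{and}\qquad\{[-4,4],[-3,1],[-1,3]\}.$$
They have the same births, the same deaths and the same Betti numbers at every level. By (3.3), the supremum of $\ell_2(m)$ is $6/7$ for the first and $6/11$ for the second. The persistence pairing thus carries information about $m$ that the critical values of $m'$ do not.

## 6 Conclusion

The barcode of the first derivative confines the bar lengths of a curve to a simplex, and it says nothing more about them. Derivatives of every order obey an inequality of the same kind, with the Favard constant.

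Two questions remain open. For $r\ge2$ our converse is asymptotic, and it is exact only for bars symmetric about zero, so the exact region for a given finite barcode is not determined. For $r=1$ we have described the lengths of the bars of $m$, but not their possible positions.

## 7 Appendix

### 7.1 Notations

- A *zigzag* is a sequence $a_0>a_1<a_2>\dots<a_{2N}$. Its *steps* are $e_i=|a_i-a_{i-1}|$. Its bars are those of its piecewise linear interpolant, and $N$ of them are finite.
- A tame function on $[0,L]$ with $n$ finite bars has *turning points* $x_0<\dots<x_{2n}$. It is non-decreasing on $[0,x_0]$, monotone on each $[x_{i-1},x_i]$, and non-increasing on $[x_{2n},L]$. Its values at these points form a zigzag with the same finite bars. The steps of this zigzag are the *steps of the function*.
- For $h\in[0,\infty)^r$, put
$$P(h)=\{t\in\mathbb R^r:\ 0\le t_k\le h_k\ \ (1\le k\le r),\quad t_{k-1}+t_k\ge h_k\ \ (2\le k\le r)\}.$$

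The set $P(h)$ is compact and convex, it contains $h$, and $P(h)+P(h')\subset P(h+h')$. Replacing $t_k$ by $1-t_k$ for even $k$ maps $P(1,\dots,1)$ onto $\{t\in[0,1]^r:t_1\ge t_2\le t_3\ge\cdots\}$. Hence
$$\operatorname{vol}P(L,\dots,L)=L^rE_r/r!.\tag{7.1}$$

Results 7.1–7.3 are elementary facts about barcodes. They are proved independently in Section 7.6.

### 7.2 Proof of Theorem 3.1

We need two lemmas. The first passes from steps to bars, and the second bounds the steps.

**Lemma 7.1.** *Let a zigzag have steps $e_1,\dots,e_{2N}$ and finite bar lengths $\lambda_1\ge\dots\ge\lambda_N$. Let $\beta_1,\dots,\beta_{2N}\ge0$ and $W_1,\dots,W_N\in\mathbb R$ satisfy*
$$\beta_{i_1}+\dots+\beta_{i_{2k}}\ge W_1+\dots+W_k$$
*whenever $i_1<\dots<i_{2k}$ alternate in parity. Then $\sum_ie_i^{1/r}\beta_i\ge\sum_j\lambda_j^{1/r}W_j$.*

*Proof.* Write $\psi(t)=t^{1/r}$, and regard $\beta_i$ as a label on step $i$. Let $e_i$ be a shortest step. By Result 7.1, $e_i=\lambda_N$, and cancelling this step leaves a zigzag with finite bar lengths $\lambda_1,\dots,\lambda_{N-1}$.

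If $i=1$, the cancellation removes the first two steps, and
$$\psi(e_1)\beta_1+\psi(e_2)\beta_2\ge\psi(\lambda_N)(\beta_1+\beta_2).$$
The case $i=2N$ is symmetric.

Otherwise, three steps are replaced by one of length $e'=e_{i-1}-e_i+e_{i+1}$. Since $e_i\le e_{i\pm1}\le e'$, concavity gives $\psi(e')\le\psi(e_{i-1})-\psi(e_i)+\psi(e_{i+1})$. Let $\{i^-,i^+\}=\{i-1,i+1\}$ with $\beta_{i^-}\le\beta_{i^+}$. Then
$$\begin{aligned}\sum_{q=i-1}^{i+1}\psi(e_q)\beta_q&=\psi(e_i)(\beta_i+\beta_{i^+})+\big(\psi(e_{i^+})-\psi(e_i)\big)\beta_{i^+}+\psi(e_{i^-})\beta_{i^-}\\&\ge\psi(\lambda_N)(\beta_i+\beta_{i^+})+\psi(e')\beta_{i^-}.\end{aligned}$$
Give the new step the label $\beta_{i^-}$.

In each case two adjacent labels have been removed, so the original indices of the remaining labels still alternate in parity. Repeating the operation gives
$$\sum_i\psi(e_i)\beta_i\ge\sum_j\psi(\lambda_j)\gamma_j,$$
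where $\gamma_j$ is the sum of the two labels removed with $\lambda_j$. Now $\gamma_1+\dots+\gamma_k$ is the sum of the labels present when $2k$ steps remain, so it is at least $W_1+\dots+W_k$. Since $\psi(\lambda_j)$ is non-negative and non-increasing in $j$, summation by parts finishes the proof. ∎

The next proof uses iterated integration from zeros of successive derivatives. This device, due to Abel and Goncharov, is classical, as is the appearance of Euler numbers in it (see, e.g., [18]).

**Lemma 7.2.** *Let $m$ satisfy Assumption A and have steps $e_1,\dots,e_{2n}$, where $n>s$. Put $K=2n-r+1$. There are an integer $0\le a\le r-1$ and points $\xi_1<\dots<\xi_K$, at which $m^{(r)}$ is non-zero and alternates in sign, such that*
$$\sum_{i=1}^K\Big(\frac{e_{a+i}}{|m^{(r)}(\xi_i)|}\Big)^{1/r}\le c_rL.$$

*Proof.* **Step 1: an interlacing array.** For $k\ge1$ let
$$I_k=\{p\in\mathbb Z:\ k-1\le p\le4n-k+1,\ \ p\equiv k-1 \ (\mathrm{mod}\ 2)\},$$
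and let $I_0=I_2$. For $k\ge1$, the set $I_{k+2}$ is $I_k$ without its two extreme elements. We define points $z_{k,p}$ for $0\le k\le r+1$ and $p\in I_k$.

Let $z_{1,2i}=x_i$ be the turning points of $m$. Let $z_{0,2i-1}\in[x_{i-1},x_i]$ be a point where $m$ equals $\frac12(m(x_{i-1})+m(x_i))$. Once row $k$ is defined, where $1\le k\le r$, put for $q\in I_{k+1}$
$$G_{k,q}=[z_{k,q-1},z_{k,q+1}],\qquad\sigma_{k,q}=(-1)^{(k+q)/2},$$
and let $z_{k+1,q}$ be a maximizer of $\sigma_{k,q}m^{(k)}$ on $G_{k,q}$. We claim that, for $1\le k\le r$:

- (a) $z_{k,p}$ is strictly increasing in $p$;
- (b) the maximum of $\sigma_{k,q}m^{(k)}$ on $G_{k,q}$ is positive;
- (c) $m^{(k)}(z_{k,p})=0$ for $p\in I_{k+2}$.

For $k=1$ these follow from the definition of turning points. Assume them for $k$. By (b), the values $m^{(k)}(z_{k+1,q})$ are non-zero and alternate in sign. Consecutive points of row $k+1$ are therefore distinct, which gives (a) for row $k+1$, also when $k=r$.

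Now let $k<r$. The function $m^{(k)}$ has sign $\sigma_{k,p+1}=\sigma_{k+1,p}$ at the right end of $G_{k+1,p}$ and the opposite sign at the left end. The mean value theorem gives (b) for $k+1$. If $q\in I_{k+3}$, then $q\pm1\in I_{k+2}$, so $m^{(k)}$ vanishes at both ends of $G_{k,q}$. The maximizer $z_{k+1,q}$ is then interior, which gives (c) for $k+1$.

By construction, any two consecutive rows, merged according to the second index, form a non-decreasing sequence. In particular, $G_{k,q}$ contains both $z_{k-1,q}$ and $z_{k+1,q}$.

**Step 2: a bound for half a step.** A *column* is a pair $(p,\epsilon)$ with $p\in I_{r+1}$ and $\epsilon=\pm1$. Fix a column. For $0\le k\le r+1$, put $p_k=p$ if $k\equiv r+1\pmod 2$, and $p_k=p+\epsilon$ otherwise. Then $p_k\in I_k$. Define
$$y_k=z_{k,p_k},\qquad h_k=|y_k-y_{k-1}|,\qquad\tau_k=p_{k+1}-p_k,\qquad\sigma_k=\sigma_{k,p_{k+1}}.$$
These signs satisfy $\tau_{k+1}=-\tau_k$ and $\sigma_{k+1}=\sigma_k(-1)^{(1-\tau_k)/2}=\sigma_k\tau_k$.

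For $1\le k\le r$, the interval $G_{k,p_{k+1}}$ extends from its endpoint $y_k$ in the direction $\tau_k$. It contains $y_{k-1}=y_k+\tau_kh_k$ and $y_{k+1}=y_k+\tau_kh_{k+1}$. Put
$$F_k(t)=\sigma_km^{(k)}(y_k+\tau_kt),\qquad0\le t\le|G_{k,p_{k+1}}|.$$
The maximum of $F_k$ is attained at $t=h_{k+1}$.

Let $k<r$. Then $p_k=p_{k+2}\in I_{k+2}$, so $F_k(0)=0$ by (c). The sign relations give $F_k'(t)=F_{k+1}(h_{k+1}-t)$ for $0\le t\le h_{k+1}$. Hence, for $0\le t\le h_k$,
$$F_k(t)\le F_k\big(\min(t,h_{k+1})\big)=\int_{(h_{k+1}-t)_+}^{h_{k+1}}F_{k+1}(t')\,dt'.\tag{7.2}$$

Let $i(p,\epsilon)=(p_0+1)/2$. The point $y_1$ is an end of step $i(p,\epsilon)$, and $y_0$ is at half its height. Therefore $e_{i(p,\epsilon)}/2=\int_0^{h_1}F_1$. Applying (7.2) for $k=1,\dots,r-1$ gives
$$\frac{e_{i(p,\epsilon)}}2\le\int_{P(h)}F_r(t_r)\,dt\le A_p\operatorname{vol}P(h),\tag{7.3}$$
where $h=(h_1,\dots,h_r)$ and $A_p=|m^{(r)}(z_{r+1,p})|$.

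**Step 3: summation over columns.** Write $h(p,\epsilon)$ for the vector $h$ of a column. Its $k$-th coordinate is the distance between the neighbours with indices $p$ and $p+\epsilon$ in the merged rows $k-1$ and $k$. Since $p$ has fixed parity, different columns give different pairs of neighbours. Every coordinate of $\sum_{p,\epsilon}h(p,\epsilon)$ is therefore at most $L$.

Put $h^*=(L,\dots,L)-\sum_{p,\epsilon}h(p,\epsilon)$. Then $P(h^*)+\sum_{p,\epsilon}P(h(p,\epsilon))\subset P(L,\dots,L)$. By (7.3), Theorem 2.2 and (7.1),
$$\sum_{p,\epsilon}\Big(\frac{e_{i(p,\epsilon)}}{A_p}\Big)^{1/r}\le2^{1/r}\sum_{p,\epsilon}\big(\operatorname{vol}P(h(p,\epsilon))\big)^{1/r}\le L\Big(\frac{2E_r}{r!}\Big)^{1/r}=2c_rL.$$
For one of the two values of $\epsilon$, the sum over $p$ is at most $c_rL$. As $p$ runs through the $K$ elements of $I_{r+1}$, the index $i(p,\epsilon)$ runs through consecutive integers $a+1,\dots,a+K$ in $[1,2n]$, so $0\le a\le r-1$. Take the $\xi_i$ to be the points of row $r+1$. ∎

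*Proof of Theorem 3.1.* Let $m$ have $n$ finite bars. If $n\le s$, the left side of (3.1) is zero. Otherwise put $N=n-s$ and apply Lemma 7.2. Note that $2N\le K$ and $a\le2s$.

The numbers $(-1)^am(x_a),\dots,(-1)^am(x_{a+2N})$ form a zigzag with steps $e_{a+1},\dots,e_{a+2N}$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its finite bar lengths. By Result 7.3(ii), Lemma 7.1 applies with $\beta_i=|m^{(r)}(\xi_i)|^{-1/r}$ and $W_j=w_j(m^{(r)})$. It gives
$$\sum_{j=1}^N\lambda_j^{1/r}\,w_j(m^{(r)})\le c_rL.$$

It remains to show that $\lambda_j\ge\ell_{j+s}(m)$ for $1\le j\le N$. By Result 7.3(i), there are $2(j+s)+1$ turning points of $m$ whose values form a zigzag with all steps at least $\ell_{j+s}(m)$. Discard the first $a$ and the last $2s-a$ of them. The remaining $2j+1$ points lie among $x_a,\dots,x_{a+2N}$, and their values, multiplied by $(-1)^a$, form a zigzag. A second use of Result 7.3(i) gives $\lambda_j\ge\ell_{j+s}(m)$. ∎

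### 7.3 Proof of Theorem 3.2

*Part (i).* Let $m$ have $N$ finite bars. Theorem 3.1 gives $N\le n$. Note that $S=\max|m'|$, and put $V=\int_0^L|m'|$.

We use a form of the variation identity in [3]. For almost every $t\in(\min m,\max m)$, the number of monotone pieces of $m$ crossing the level $t$ is twice the number of components of $\{m\ge t\}$, minus the number of endpoints of $[0,L]$ in that set. Integrating over $t$ gives
$$V=2\sum_{j\ge0}\ell_j-\big(m(0)-\min m\big)-\big(m(L)-\min m\big).$$
The larger of the two brackets is at most $\ell_0$. The smaller is at most $\ell_1$, by Result 7.3(i) applied to $0$, a minimizer of $m$, and $L$. Thus
$$V\ge\ell_0-\ell_1+2\sum_{j\ge1}\ell_j.\tag{7.4}$$

Let $\beta_i=1/\max_{[x_{i-1},x_i]}|m'|\ge1/S$. Let $\beta(x)$ equal $\beta_i$ on $(x_{i-1},x_i)$ and $1/S$ elsewhere. Then $|m'|\beta\le1$. Since $n\ge1$, the function $m'$ has a zero, and the inequality is strict near it. Therefore
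$$L>\int_0^L|m'|\beta=\frac VS+\sum_{i=1}^{2N}e_i\Big(\beta_i-\frac1S\Big)\ge\frac VS+\sum_{j=1}^N\ell_j\Big(w_j-\frac2S\Big).$$
The last inequality is Lemma 7.1 with labels $\beta_i-1/S$. Its hypothesis follows from Result 7.3(ii), applied at the points where the maxima defining the $\beta_i$ are attained. Substituting (7.4) gives (3.2).

*Part (ii).* We realize $\mathcal B$ by a function of a standard form (compare [9]) and then reparametrize it.

List the bars as $[d_1,b_1],\dots,[d_R,b_R]$, where the first contains all the others and $b_1\ge\dots\ge b_R$. Choose $g\in C^\infty[0,1]$ that runs through the values $d_1,b_1,d_2,b_2,\dots,d_R,b_R$ in this order and is strictly monotone in between. For $d_1\le d<b$, the components of $\{g>d\}$ that meet $\{g\ge b\}$ correspond to the indices $i$ with $d_i\le d$ and $b_i\ge b$. By (2.1), $\mathcal B(g)=\mathcal B$.

Each crossing bar $[-v,u]$ gives an interval on which $g\le0$ and $\max|g|=v$, followed by one on which $g\ge0$ and $\max|g|=u$. These $2n$ intervals, which we denote by $J$, cover $[0,1]$ except possibly for a final interval $J^*$ on which $g\le0$. The first pair belongs to the essential bar, which has weight $w_1$.

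Assign the height $H_J=\ell_j$ to both intervals of the $j$-th crossing bar in order of weight. Then raise the height to $\ell_0$ on one interval of the first pair on which $\max|g|=S$. Condition (3.2) now reads
$$\sum_JH_J\big/\max_J|g|<L.\tag{7.5}$$

Let $\chi_J$ be a smooth probability density supported in the interior of $J$. For small $\eta>0$, put
$$\rho=\eta+\sum_J\frac{H_J-\eta\int_J|g|}{\int|g|\chi_J}\,\chi_J.$$
This function is smooth and positive, and it satisfies
$$\int_J|g|\rho=H_J\ \text{ for every }J,\qquad\int_{J^*}|g|\rho<\ell_1.\tag{7.6}$$
If $\eta$ is small and each $\chi_J$ is concentrated near a maximizer of $|g|$ on $J$, then $\int\rho<L$ by (7.5). If one $\chi_J$ is concentrated near a zero of $g$, then $\int\rho>L$. A convex combination of these two choices satisfies (7.6) and $\int\rho=L$.

For this $\rho$, the map $\theta(t)=\int_0^t\rho$ is a diffeomorphism from $[0,1]$ onto $[0,L]$. Define $m(\theta(t))=\int_0^tg\rho$. Then $m'=g\circ\theta^{-1}$, so $\mathcal B(m')=\mathcal B$.

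The first two steps of $m$ are $\ell_0$ and $\ell_1$, in some order. They are followed by a fall and a rise of equal length $\ell_j$ for each $j\ge2$, and possibly by a final fall shorter than $\ell_1$. The range of $m$ is therefore $\ell_0$. Cancelling from the right by Result 7.1 shows that its finite bars have lengths $\ell_1,\dots,\ell_n$. ∎

### 7.4 Proof of Theorem 3.3

The Euler spline $\varphi$ is obtained from the square wave $\operatorname{sign}\sin(\pi x/2)$ by taking the $4$-periodic antiderivative of mean zero $r$ times. By symmetry, $\varphi,\varphi',\dots,\varphi^{(r-1)}$ have constant sign on $[0,1]$ and vanish alternately at its two ends. Repeated integration gives $\max\varphi=-\min\varphi=\operatorname{vol}P(1,\dots,1)=E_r/r!$.

Fix $j$ and let $\mu=\min(u_j,v_j)$. Choose a continuous $4$-periodic function of mean zero that has range $[-v_j,u_j]$, rises once and falls once per period, and is close in $L^1$ to $\mu$ times the square wave. To obtain one, replace the jumps by steep ramps, add a thin spike if $u_j\ne v_j$, and move one ramp slightly to restore the mean.

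Each successive mean-zero antiderivative again rises once and falls once per period. The $r$-th one, $\phi$, has oscillation close to $2\mu E_r/r!$. Hence $\phi_j(x)=(T_j/4)^r\phi(4x/T_j)$ has oscillation exactly $\lambda_j$ for a period $T_j$ as close as we wish to $2(\lambda_j/\mu)^{1/r}/c_r$. The range of $\phi_j^{(r)}$ is $[-v_j,u_j]$. By (3.4), we can arrange that $\sum_jT_j<L$.

Concatenate $N$ periods of each of $\phi_1,\dots,\phi_n$. Join consecutive blocks over intervals of length one by polynomials that match all derivatives up to order $r$. These polynomials do not depend on $N$, up to translation. For large $N$ the total length is below $NL$, and we continue up to $NL$ by the Taylor polynomial of degree $r$. Call the result $m_N$.

Both $m_N$ and $m_N^{(r)}$ are tame and have $nN+O(1)$ bars. In block $j$, each of them has $2N-O(1)$ consecutive steps between the same two values. By Result 7.1, these give $N-O(1)$ bars of the required kind. This proves the first assertion.

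Now take $n=1$ and $u_1=v_1=1$. The left side of (3.1) for $m_N$ is at least $2\lambda_1^{1/r}(N-O(1))$. The interval has length $NL$, and $2\lambda_1^{1/r}$ may be arbitrarily close to $c_rL$. So $c_r$ is optimal.

Finally, let $r\ge2$. The Chebyshev polynomial of degree $2s$ has $s$ finite bars on $[-1,1]$. Its $r$-th derivative is constant, so $w_1=\infty$. With any shift smaller than $s$, the left side of (3.1) would be infinite. ∎

### 7.5 Proofs of the corollaries

By convexity of $t\mapsto t^{-1/r}$,
$$\text{a bar of length at most }\lambda\text{ has weight at least }2(2/\lambda)^{1/r}.\tag{7.7}$$

*Proof of Corollary 3.1.* If $w_{j+1}(g)$ is finite, then one of the $j+1$ bars of smallest weight has length at most $\ell_j(g)$. By (7.7), $w_{j+1}(g)\ge2(2/\ell_j(g))^{1/r}$. Inserting this in (3.1) gives (i).

For (ii), let $I$ consist of $N$ periods starting at a global minimum of $m^{(r)}$. By (2.1), the barcode of $m^{(r)}|_I$ is $N$ copies of its barcode on one period. Thus
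$$\ell_i(m^{(r)}|_I)=\ell_j^\circ(m^{(r)})\quad\text{for }jN\le i<(j+1)N.$$
The interval $I$ also contains $N-1$ periods starting at a global minimum of $m$. By Result 7.3(i),
$$\ell_{i+s+1}(m|_I)\ge\ell_j^\circ(m)\quad\text{for }i+s+1<(j+1)(N-1).$$
For fixed $j$, both conditions hold for $N-O(1)$ values of $i$. Apply (i) on $I$, divide by $N$, and let $N\to\infty$. ∎

*Proof of Corollary 4.1.* On the event in (4.1), each matched bar of $m^{(r)}$ is contained in its widened partner, so it has at least that partner's weight. By (7.7), each unmatched bar has at least the weight of $[-\zeta,\zeta]$. Hence $w_j(m^{(r)})\ge\hat w_j$ for all $j$, and Theorem 3.1 gives the first inequality. The second follows because the lengths are non-increasing. ∎

*Proof of Corollary 4.2.* There are $M(M+1)/2$ blocks. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\alpha$ every $\bar Y_A$ is within $\kappa_A$ of the mean of $m(X_i)$ over $A$. By continuity, that mean is a value of $m$ at a point between the first and last design points of $A$. Result 7.3(i) then gives $\ell_j(m)\ge\underline\ell_j$ for all $j\ge1$, on an event that does not depend on $r$. In (3.5), drop the terms with $j<k$ and use $\ell_j(m^{(r)})\le\ell_k(m^{(r)})$ in the others. ∎

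### 7.6 Some auxiliary results

The first result is the usual cancellation of a persistence pair, known in engineering as a step of rainflow counting (compare [3]).

**Result 7.1.** *Suppose that the step $e_i$ of a zigzag is no longer than its neighbouring steps. Deleting $a_{i-1}$ and $a_i$ leaves a zigzag and removes exactly one finite bar, namely the interval between these two values. Moreover, the shortest step of a zigzag has the length of its shortest finite bar.*

*Proof.* By reflection, assume that $a_{i-1}$ is the peak. Then $a_{i+1}\ge a_{i-1}$, and $a_{i-2}\le a_i$ if $a_{i-2}$ exists. The component born at $a_{i-1}$ contains no other peak at levels above $a_i$. At level $a_i$ it joins the component of $a_{i+1}$, which is at least as old. This gives the bar $[a_i,a_{i-1}]$. At every level, the deletion leaves unchanged the way the other peaks are grouped into components, so the other finite bars are unchanged.

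If $e_i$ is a shortest step, then all steps after the deletion are at least $e_i$. By induction, so are the lengths of all remaining finite bars. ∎

**Result 7.2.** *Let $\tilde g$ be the piecewise linear interpolant of a tame function $g$ at finitely many points, defined between the first and the last of them. There is an injection $\mathcal B(\tilde g)\to\mathcal B(g)$ that sends each bar to a bar containing it.*

*Proof.* The components of $\{g\ge t\}$ that contain a sample point span a submodule of the persistence module of $g$. Sample points in the same component of $\{g\ge t\}$ lie in the same component of $\{\tilde g\ge t\}$, and every component of $\{\tilde g\ge t\}$ contains a sample point. The module of $\tilde g$ is therefore a quotient of this submodule, and we apply Theorem 2.1 twice. The interval that never dies is sent to the interval that never dies. Containment survives their truncation because $\min g\le\min\tilde g$. ∎

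**Result 7.3.** *Let $g$ be tame and $k\ge1$.*

*(i) For $\eta>0$, we have $\ell_k(g)\ge\eta$ if and only if the values of $g$ at some $2k+1$ increasing points form a zigzag with all steps at least $\eta$. The points may be taken to be turning points.*

*(ii) If $g$ is non-zero and alternates in sign at $\xi_1<\dots<\xi_{2k}$, then*
$$\sum_{i=1}^{2k}|g(\xi_i)|^{-1/r}\ge w_1(g)+\dots+w_k(g).$$

*Proof.* (i) If $\ell_k(g)\ge\eta$, cancel shortest steps of $g$ until $2k$ remain. By Result 7.1, the shortest remaining step equals $\ell_k(g)$. Conversely, given such points, all $k+1$ bars of their interpolant have length at least $\eta$, again by Result 7.1. Result 7.2 then gives $\ell_k(g)\ge\eta$.

(ii) The interpolant at the $\xi_i$ has $k$ bars, born at the $k$ positive values. Its finite bars die at the $k-1$ interior negative values. Its essential bar ends at or below the remaining negative value. All $k$ bars are therefore crossing, with total weight at most $\sum_i|g(\xi_i)|^{-1/r}$. By Result 7.2 they are contained in $k$ distinct bars of $g$, whose weights are no larger. ∎
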